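# Steer-LR: A Transferable Loss-Driven LR Schedule Makes Vanilla SGD Converge Superlinearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned schedulers such as MLR-SNet set the learning rate (LR) of stochastic gradient descent (SGD) from mini-batch losses alone, and are meant to be reused across tasks. Their existing guarantees are no better than those of a pre-set schedule, whose error on a non-interpolating finite sum is at least of order $1/T$. We show that loss feedback is far more powerful. We construct one scheduler, Steer-LR, that sees only losses and emits only small non-negative LRs. With it, the last iterate of vanilla SGD has error $\exp(-\exp(T/\mathrm{poly}(K)))$ with high probability, and expected error $\exp(-T/\mathrm{poly}(K))$, where $K$ bounds the constants of the task. This holds for every smooth Polyak–Łojasiewicz task with a unique minimizer at which the batch losses are distinct and the Hessian and batch gradients satisfy Kalman's controllability condition. These two conditions are generic, even with two batches in arbitrary dimension. A version without hyper-parameters converges superlinearly to a local minimizer on almost every smooth non-convex task with bounded gradient flow. Given validation losses, the scheduler also removes the entire bias caused by a small corruption of the training data. The controllability condition is sharp: when it fails, the optimal worst-case rate with stable LRs is $1/T^2$.

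## 1 Introduction

SGD [2] follows the gradient of one mini-batch at a time. Unless the model interpolates the data, these gradients do not vanish at the minimizer. The LR must then be decayed, and the error falls only as $1/T$ [3]. The established way to recover linear convergence is to change the update direction using stored gradients, as in SAG and SVRG [4], [5].

Rules that change only the LR are of three kinds.

1. *Pre-set schedules* are fixed before training. With a constant LR, linear convergence requires a growth condition that forces interpolation [6].
2. *Polyak-type rules* use the loss and gradient norm of the current batch [7], [8]. Their published rate on strongly convex tasks is $O(1/T)$, even when they are told the loss of every batch at the solution [9].
3. *Learned schedulers* are trained from data. Shu, Zhu, Zhao, Xu and Meng [1] feed the loss of the current batch to a recurrent network, MLR-SNet, which returns the LR for that same batch.

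Since the input of MLR-SNet is one scalar, the same network can be attached to any model. Shu et al. found that it transfers across architectures and datasets, and that it helps on corrupted data. Their analysis, however, assumes almost geometrically decaying LRs and treats them as independent of the current batch. Its bound under the Polyak–Łojasiewicz (PL) condition retains a noise term of order $1/T$. This leaves the premise of the design unproved. Can one scheduler that sees only losses be better, on each task, than every schedule tuned for that task? If so, by how much?

We show that it can, and that the error drops from polynomially small to doubly exponentially small. The idea is to regard SGD near a minimizer as a control system, with LRs as inputs and losses as outputs. Because the Hessian is symmetric, one matrix decides both whether the LRs can move the iterate in every direction and whether the losses determine the iterate. When this matrix is positive definite, a scheduler can learn to predict the effect of its own LRs and then steer SGD to the minimizer. The contributions are as follows.

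(1) Steer-LR brings vanilla SGD within distance $\xi$ of the minimizer, with probability $1-\zeta$, in $\mathrm{poly}(K)(\log\log(1/\xi)+\log(1/\zeta))$ iterations (Theorem 1). To our knowledge, not even linear convergence was known for an LR rule on general non-interpolating losses without prior knowledge of the solution.

(2) A version that is told only the horizon converges superlinearly on almost every smooth non-convex task with bounded gradient flow, in every dimension (Theorem 2).

(3) Guided by validation losses, it reaches the validation minimizer at the same rate while using only gradients of slightly corrupted training data (Theorem 3).

(4) Among conditions on the Hessian and the batch gradients at the minimizer, controllability is exactly what is needed outside the interpolating case (Theorem 4).

Section 2 discusses related work and Section 3 defines the scheduler. Section 4 states the main results, and Section 5 examines their assumptions and cost. All proofs are in the appendix.

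## 2 Related Work

**Meta learning for optimization.** Learned optimizers may output the whole update [10], whereas MLR-SNet [1] outputs only the LR. Wang et al. [11] give guarantees for meta-learning a step size on quadratic problems. We keep the interface of [1] and ask what the best scheduler with that interface can achieve.

**Step sizes and sample orders.** For a fixed number of batches, cyclic and optimized orders give error $\tilde O(1/T^2)$ [12], [13]. With constant steps this is optimal in the worst case over all permutations [14], [15].

The closest positive result is by Rajput, Lee and Papailiopoulos [15]. They prove that in dimension one there exist task-dependent permutations with linear convergence. They also show that this fails in higher dimension for constant steps, and leave varying steps open. In iterative machine teaching [16], a teacher who knows the target obtains linear convergence by selecting and rescaling examples. Our scheduler works in any dimension and knows neither the target nor any gradient.

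For full-batch gradient descent, step sizes alone give polynomial acceleration [17], [18]. Those results do not involve gradient noise.

**Fast methods for finite sums.** Variance reduction [4], [5] and incremental Newton methods [19] are linearly or superlinearly convergent, but they change the direction of the update. For regularized linear models, SDCA [20] moves along the sampled feature vector with a signed coefficient. Arjevani et al. [21] obtain linear convergence without being told the batch indices, by exploiting repeated oracle answers. We similarly recognize a batch by its loss.

**Control and derivative-free optimization.** The LR has been treated as a control variable before [22]. We use the classical Gramian, the Kalman–Hautus test, and the duality between controllability and observability [23]. Tuning a stable system by probing a scalar output is known as extremum seeking [24]. Fitting quadratic models on a well-spread design is standard in derivative-free optimization [25]. What is new here is that these tools can be operated through the LR of SGD alone, without observing or resetting the iterate.

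## 3 Steer-LR

A *task* consists of batch losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with $n\ge2$, and an initial point $w_0$. The objective is $F=\frac1n\sum_i f_i$. The indices $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$. As in Eq. (7) of [1], a *loss-driven scheduler* runs

$$
\ell_t=f_{i_t}(w_t),\qquad \alpha_t=\mathcal A_t(\ell_0,\dots,\ell_t)\ge0,\qquad w_{t+1}=w_t-\alpha_t\nabla f_{i_t}(w_t). \tag{1}
$$

It is not given $n$, $d$, the indices, the iterates or the gradients. The output is the last iterate $w_T$. Iterations with $\alpha_t=0$ count towards $T$.

### 3.1 Existing Guarantees

Table 1 compares rates on smooth strongly convex tasks without interpolation, with $n$ fixed.

*Table 1. Error after $T$ iterations.*

| Rule | Uses | Error |
|---|---|---|
| Best pre-set schedule | The whole task, in advance | $\Omega(1/T)$ (Proposition 1) |
| Idealized Polyak step [9] | Loss, gradient norm, losses at the solution | $O(1/T)$ |
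| Cyclic or optimized order [12], [13] | Control of the order | $\tilde O(1/T^2)$ |
| Steer-LR, under (A1)–(A4) | Losses only | $\exp(-\exp(\Omega(T)))$ with high probability |

### 3.2 The Proposed Scheduler

#### 3.2.1 Formulation

Steer-LR takes the horizon $T$ and an integer $K\ge2$. With an absolute integer constant $a$ fixed in the proof, put

$$
\varepsilon=K^{-a},\quad s=\varepsilon^6,\quad \tau=K^{-7},\quad q=K^{10},\quad m=\tau/s,\quad N=\varepsilon^{-7},\quad R=K^8 .
$$

After a warm-up, the scheduler pauses and stores the distinct losses that it sees. We call these *anchors*. It takes $n$ to be their number and sets $p=qn$. The *label* of a later loss is the rank of the nearest anchor. The scheduler is built from four operations.

**Wait.** To wait for label $i$, emit LR $0$ until a loss with label $i$ arrives.

**Read.** Wait for labels $1,\dots,n$ in turn, emitting only $0$. This gives all batch losses at the current point, and hence $F$.

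**Pass with weights $v\in\mathbb R^n$.** For $i=1,\dots,n$, wait for label $i$ and emit $\frac sn(1+v_i)$ when it arrives.

**Cycle with control $u=(u^0,\dots,u^{q-1})\in\mathbb R^p$.** This has three parts.

1. Make $N$ passes with weights $0$. Read after $0,m,\dots,(q-1)m$ of these passes, and collect the results in a vector $y\in\mathbb R^p$.
2. For $k=q-1,\dots,0$, make $m$ passes with weights $u^k$.
3. Read $F$.

The control may be chosen after $y$ has been seen.

#### 3.2.2 Learning Algorithm

Let $\mathcal D$ be the set of vectors in $\mathbb R^{2p}$ whose entries are non-negative integers with sum at most $2$. Put

$$
T_1=\lfloor T/4\rfloor,\qquad \Lambda=K^{30}N,\qquad J=\lfloor T/(8K\Lambda)\rfloor,\qquad \delta_j=\varepsilon^{3(5/4)^j}.
$$

> **Algorithm 1: Steer-LR$(K,T)$**
>
> 1. *Warm-up.* Emit $1/(\varepsilon T_1)$ for $T_1$ iterations.
> 2. *Registration.* Emit $0$ for $T_1$ iterations and store the anchors.
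> 3. Run one cycle with control $u_0=0$.
> 4. For rounds $j=0,\dots,J-1$, with $\delta=\delta_j$:
>    - *Explore.* For each $(\xi,\eta)\in\mathcal D$, run a cycle with control $u_j+\delta\xi$ and then one with control $u_j+\delta\eta$. Record $y$ and the final $F$ of the second cycle. With $(y_{\rm ref},F_{\rm ref})$ the first record of the round, put $Y=(y-y_{\rm ref})/\delta$ and $Z=(F-F_{\rm ref})/\delta^2$.
>    - *Fit.* Among polynomials of degree at most $2$ with coefficients in $[-1/\varepsilon,1/\varepsilon]$, choose $P$ to minimize the largest value of $|P(Y,\eta)-Z|$ over these records.
>    - *Steer.* Run two more cycles. In each, compute $Y$ from the observed $y$, choose $\eta$ to minimize $P(Y,\cdot)$ over $\|\eta\|\le R$, and use the control $u_j+\delta\eta$. Let $u_{j+1}$ be the control of the second cycle.
> 5. Emit $0$ for all remaining iterations.

Ties are broken lexicographically, and the run ends at iteration $T$ in any case.

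**Remark.** As in [1], the schedule is learned during training by minimizing a later loss. Here $P$ predicts the loss at the end of a cycle from the losses at its beginning and the LRs to be used.

## 4 Main Results

For a minimizer $w^*$ of $F$, write $F^*=F(w^*)$ and

$$
H=\nabla^2F(w^*),\quad b_i=\nabla f_i(w^*),\quad \Sigma=\frac1n\sum_i b_ib_i^\top,\quad S=\int_0^\infty e^{-rH}\Sigma e^{-rH}\,dr .
$$

A task is *$K$-regular* if the following hold.

**(A1)** $n\le K$. Each $f_i$ is $C^2$, $\|\nabla^2f_i\|\le K$, and $\nabla^2f_i$ is $K$-Lipschitz.

**(A2)** $F$ has a unique minimizer $w^*$ and satisfies the PL inequality $\|\nabla F\|^2\ge\frac2K(F-F^*)$. Also $F(w_0)-F^*\le K$.

**(A3)** $\|b_i\|\le K$, and $|f_i(w^*)-f_{i'}(w^*)|\ge1/K$ for $i\ne i'$.

**(A4)** $S\succeq I/K$.

No convexity is assumed. The PL inequality implies quadratic growth [26], which here reads

$$
F(w)-F^*\ge\|w-w^*\|^2/(2K),\qquad\text{and hence}\qquad H\succeq I/K. \tag{2}
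$$

We have $v^\top Sv=0$ exactly when every spectral component of $v$ with respect to $H$ is orthogonal to all $b_i$. Thus $S\succ0$ is equivalent to

$$
\text{no eigenvector of } H \text{ is orthogonal to all of } b_1,\dots,b_n. \tag{C}
$$

This is Kalman's controllability condition in Hautus' form. It does not require the $b_i$ to span $\mathbb R^d$. The matrix $S$ is also the stationary covariance, per unit LR, of the diffusion approximation to SGD [27]. So (C) says that ordinary SGD fluctuates in every direction.

### 4.1 Superlinear Convergence

**Theorem 1.** *There are absolute constants $a,c$ such that the following holds for all $K\ge2$ and $T\ge K^c$. On every $K$-regular task, Steer-LR$(K,T)$ emits LRs in $[0,1/(2K)]$, and with probability at least $1-\exp(-T/K^c)$,*

$$
\|w_T-w^*\|\le\exp\!\big(-\exp(T/K^c)\big).
$$

*Moreover, $\mathbb E F(w_T)-F^*\le\exp(-T/K^c)$.*

No method can improve the exponential form of the failure probability or of the expected error. Take two tasks with $n=2$ that share $f_1$ and $w_0$ but have different minimizers. With probability $2^{-T}$ only $f_1$ is sampled, and then the tasks cannot be told apart.

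### 4.2 Transfer to Heterogeneous Non-Convex Tasks

A $K$-regular task is $K'$-regular for every $K'\ge K$. We can therefore remove the only hyper-parameter by setting $K=\max\{2,\lfloor T^{1/(2c)}\rfloor\}$. Call this the *universal scheduler*. It depends on $T$ alone.

**Theorem 2.** *Consider the following guarantee for the universal scheduler:*

$$
\Pr\Big[\|w_T-w^*\|\le\exp\big(-e^{\sqrt T}\big)\Big]\ge1-e^{-\sqrt T}. \tag{3}
$$

*(a) On every $K_0$-regular task, (3) holds for all $T\ge K_0^{2c}$.*

*(b) Let $n\ge2$ and $d\ge1$. Let $g_1,\dots,g_n$ be any $C^2$ functions on $\mathbb R^d$ with bounded Lipschitz Hessians, and set*

$$
f_i(w)=g_i(w)+\tfrac12w^\top Xw+h_i^\top w+\nu_i
$$

*with $X$ symmetric. For Lebesgue-almost every $(X,(h_i),(\nu_i))$ and almost every $w_0$, the following holds. If the gradient flow of $F$ from $w_0$ is bounded, then it converges to a local minimizer $w^*$, and (3) holds for all sufficiently large $T$.*

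Part (b) needs none of (A2)–(A4). The perturbation may be arbitrarily small, and $d$ may be much larger than $n$.

### 4.3 Robustness to Corrupted Training Data

The meta-objective in Eq. (9) of [1] is a validation loss $V$. When the training data are corrupted, its minimizer $w^\circ$ differs from $w^*$. Suppose that the scheduler is told the value of $V$ at the end of each cycle and uses it in place of $F$.

**Theorem 3.** *Let the training task be $K$-regular and let $T\ge K^c$. Let $V$ be $C^2$ with a $K$-Lipschitz Hessian. Suppose that $\nabla V(w^\circ)=0$, $I/K\preceq\nabla^2V(w^\circ)\preceq KI$, and $\|w^\circ-w^*\|\le K^{-c}$. Then with probability at least $1-\exp(-T/K^c)$,*

$$
\|w_T-w^\circ\|\le\exp\!\big(-\exp(T/K^c)\big).
$$

The tolerated bias is small, but it does not shrink with $T$, and no gradient of $V$ is computed.

## 5 Further Analysis

### 5.1 Why Loss Feedback Is Needed

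The following per-task form of the classical lower bound [3], [21] is included for comparison.

**Proposition 1.** *Suppose that (A1) and (A2) hold, $\Sigma\ne0$ and $w_0\ne w^*$. There is $\kappa>0$, depending only on the task, such that every $T\ge1$ and every pre-set schedule in $[0,1/(2K)]^T$ satisfy $\mathbb EF(w_T)-F^*\ge\kappa/T$.*

Hence on every regular task with $w_0\ne w^*$, the universal scheduler eventually beats all such schedules, even those tuned to the task and horizon.

### 5.2 Why Controllability Is Needed

**Theorem 4.** *(a) For $T\ge K^c$, one loss-driven scheduler achieves $F(w_T)-F^*\le K^c/T^2$ with probability at least $1-\exp(-T/K^c)$ on every task satisfying (A1)–(A3).*

*(b) Let $H\succ0$, and let $b_1,\dots,b_n$ sum to zero without all vanishing. Suppose that (C) fails. Then some task with convex $f_i$ has these $H$ and $b_i$, satisfies (A1)–(A3) for some $K$, and obeys*

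$$
F(w_T)-F^*\ge\kappa/T^2
$$

*for all $T\ge1$, all index sequences and all LRs in $[0,1/(2L)]$. Here $L=\max_i\sup\|\nabla^2f_i\|$, and $\kappa>0$ depends only on the task.*

The data $(H,b_1,\dots,b_n)$ therefore fall into three cases.

- If all $b_i$ vanish, a constant LR already converges linearly.
- If (C) holds, loss feedback converges superlinearly.
- Otherwise, the optimal worst-case rate with stable LRs is $1/T^2$.

The two-dimensional hard example of [15] is in the third case. It has $H=I/2$ and $b_i=\pm(1,-1)$.

### 5.3 Computational Cost

Steer-LR stores $\mathrm{poly}(K)$ numbers. Each round solves one linear program and two trust-region subproblems, all of size $\mathrm{poly}(K)$.

The dimension enters through $K$. Indeed, $d/K\le\operatorname{tr}S\le K^3/2$ gives

$$
d\le K^4. \tag{4}
$$

When $d\gg n$, the least eigenvalue of $S$ can be exponentially small, and $K$ is then correspondingly large.

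## 6 Conclusion and Discussion

A scheduler that maps the loss history to one scalar can remove the $1/T$ noise barrier of SGD on generic finite sums. One such scheduler serves all these tasks, and it converges superlinearly.

The result concerns what the interface of [1] permits. It does not show that meta-training a small LSTM finds such a scheduler. Our exponent $c$ is large, the scheduler often emits LR zero, and the analysis assumes exact losses from a fixed finite family of batches. Finding a practical scheduler that uses the same mechanism remains open.

## References

[1] J. Shu, Y. Zhu, Q. Zhao, Z. Xu, D. Meng. MLR-SNet: Transferable LR schedules for heterogeneous tasks. arXiv:2007.14546.

[2] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.

[3] P. H. Nguyen, L. M. Nguyen, M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. *NeurIPS*, 2019.

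[4] M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 2017.

[5] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[6] V. Cevher, B. C. Vu. On the linear convergence of the stochastic gradient method with constant step-size. arXiv:1712.01906.

[7] N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.

[8] A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.

[9] R. M. Gower et al. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898.

[10] M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.

[11] X. Wang, S. Yuan, C. Wu, R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. arXiv:2006.16495.

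[12] M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Convergence rate of incremental gradient and Newton methods. arXiv:1510.08562.

[13] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

[14] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

[15] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

[16] W. Liu et al. Iterative machine teaching. *ICML*, 2017.

[17] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

[18] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[19] A. Rodomanov, D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

[20] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

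[21] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

[22] Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.

[23] E. D. Sontag. *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[24] M. Krstić, H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 2000.

[25] A. R. Conn, K. Scheinberg, L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[26] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[27] S. Mandt, M. D. Hoffman, D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.

[28] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

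## Appendix A: Proofs of Theorems 1 and 3

We prove both theorems together. For Theorem 1, take $V=F$ and $w^\circ=w^*$. We will have $c\ge4a$, so $\|w^\circ-w^*\|\le\varepsilon^4$ in both cases.

The symbol $O_K(x)$ denotes a quantity of norm at most $K^{c'}x$, where $c'$ is absolute and **does not depend on $a$**. Since $K\ge2$, this absorbs numerical constants. It also absorbs powers of $n$, of $p\le K^{11}$ and, by (4), of $d$.

We use finitely many inequalities of the form $O_K(\varepsilon^\gamma)\le1$ with fixed $\gamma>0$. Fix $a$ so large that all of them hold. The constant $c$ is chosen afterwards. Write $B=[b_1,\dots,b_n]$.

Whatever losses are observed, $\delta_{j+1}\le\delta_j/2$. Every control in Algorithm 1 therefore satisfies

$$
\|u\|\le R\sum_j\delta_j\le2R\varepsilon^3\le\varepsilon^2. \tag{5}
$$

For $T\ge K^c$, the warm-up LR is at most $\varepsilon^6$. Thus all LRs lie in $[0,2\varepsilon^6]\subset[0,1/(2K)]$.

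### A.1 The Warm-Up

**Lemma 1.** *Under (A1)–(A3), $\Pr[\|w_{T_1}-w^*\|>\varepsilon]\le T_1\exp(-\varepsilon^5T_1/K^{25})$.*

*Proof.* Let $\alpha=1/(\varepsilon T_1)$, $\theta=1-2\alpha/K$ and $\Delta_t=F(w_t)-F^*$. If $\Delta_t\le2K$, then (2) gives $\|w_t-w^*\|\le2K$, so $\|\nabla f_i(w_t)\|\le K+2K^2\le K^4$. Smoothness and the PL inequality then give

$$
\Delta_{t+1}\le\theta\Delta_t+\alpha\chi_t+\alpha^2K^9,\qquad \chi_t=\langle\nabla F(w_t),\nabla F(w_t)-\nabla f_{i_t}(w_t)\rangle .
$$

Set $\chi_t=0$ from the first time that $\Delta_t>2K$. The $\chi_t$ are then martingale differences bounded by $2K^8$. Up to and including that time,

$$
\Delta_t\le\theta^t\Delta_0+\alpha K^{10}+E_t,\qquad E_t=\alpha\sum_{k<t}\theta^{t-1-k}\chi_k. \tag{6}
$$

The squared bounds on the terms of $E_t$ sum to at most $2K^{17}\alpha$. By Azuma's inequality,

$$
\Pr[E_t>\varepsilon^2/(4K)]\le\exp\big(-\varepsilon^4/(64K^{19}\alpha)\big)\le\exp(-\varepsilon^5T_1/K^{25}).
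$$

Suppose that none of these events occurs for $1\le t\le T_1$. Then (6) keeps $\Delta_t\le2K$ throughout, and

$$
\Delta_{T_1}\le Ke^{-2/(K\varepsilon)}+K^{10}\varepsilon^6+\varepsilon^2/(4K)\le\varepsilon^2/(2K).
$$

Now apply (2). ∎

### A.2 One Cycle

Assume for now that all labels are correct, and number the batches by their labels. A pass is then a deterministic map $w\mapsto\varphi(w,v)$. A cycle started at $w$ observes a vector $y(w)$ and ends at a point $\Psi(w,u)$.

**Lemma 2.** *Assume (A1)–(A3). Let $0<s\le\varepsilon^6$, $\|w-w^*\|\le\varepsilon$ and $\|v\|\le\varepsilon^2$. All iterates of the pass lie within $2\varepsilon$ of $w^*$. On this domain the derivative of $\varphi$ is $O_K(s)$-Lipschitz, and*

$$
\partial_w\varphi=I-sH+O_K(s\varepsilon),\qquad \partial_v\varphi=-\tfrac snB+O_K(s\varepsilon),\qquad \|\partial_w\varphi\|\le1-\tfrac s{2K}, \tag{7}
$$

$$
\|\varphi(w,v)-w^*\|\le\big(1-\tfrac s{2K}\big)\|w-w^*\|+O_K(s\|v\|+s^2)\le\varepsilon. \tag{8}
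$$

*Proof.* The pass is given by $x_0=w$ and $x_i=x_{i-1}-\frac sn(1+v_i)\nabla f_i(x_{i-1})$. On the unit ball around $w^*$ we have $\|\nabla f_i\|\le2K$. There, each increment, its derivative in $(x_{i-1},v)$, and the Lipschitz constant of that derivative are $O_K(s/n)$.

By induction on $i$, we get $x_i=w+O_K(s)$. Likewise, the derivative of $x_i$ in $(w,v)$ equals $(I,0)+O_K(s)$ and is $O_K(s)$-Lipschitz. Now differentiate

$$
\varphi(w,v)=w-\frac sn\sum_i(1+v_i)\nabla f_i(x_{i-1}).
$$

Substituting $\nabla f_i(x_{i-1})=b_i+O_K(\varepsilon)$ and $\nabla^2f_i(x_{i-1})=\nabla^2f_i(w^*)+O_K(\varepsilon)$ gives the two expansions in (7). The norm bound follows from $I/K\preceq H\preceq KI$.

Since $\sum_ib_i=0$, we have $\varphi(w^*,0)=w^*+O_K(s^2)$. Integrating (7) from $(w^*,0)$ gives the first inequality in (8). The second holds because $O_K(s\varepsilon^2)\le s\varepsilon/(2K)$. ∎

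**Lemma 3.** *Assume (A1)–(A4). On $\Omega=\{\|w-w^*\|\le\varepsilon,\ \|u\|\le\varepsilon^2\}$ the following hold.*

1. *$\partial_w\Psi=O_K(\varepsilon^6)$ and $\Psi(w,0)=w^*+O_K(\varepsilon^6)$.*
2. *The derivatives of $\Psi$ and $y$ are $O_K(1)$ and are $O_K(1)$-Lipschitz.*
3. *(Controllability.) $\partial_u\Psi$ has rank $d$, and its $d$ singular values lie in $[K^{-7},1]$.*
4. *(Observability.) $\partial_wy$ has rank $d$, and its $d$ singular values are at least $1$.*

*Proof.* By (8), every pass of the cycle starts in the domain of Lemma 2.

(1) The first $N$ passes contract by $(1-\frac s{2K})^N\le e^{-1/(2K\varepsilon)}=O_K(\varepsilon^6)$, and later passes do not expand. Iterating (8) with $v=0$ gives the second claim.

(2) Let $D_l$ be the derivative in $(w,u)$ of the point reached after $l$ passes. The chain rule and Lemma 2 give

$$
\|D_{l+1}\|\le(1-\tfrac s{2K})\|D_l\|+O_K(s).
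$$

Thus $D_l=O_K(1)$ uniformly in $l$. Using this bound, they also give

$$
\mathrm{Lip}(D_{l+1})\le(1-\tfrac s{2K})\mathrm{Lip}(D_l)+O_K(s).
$$

Thus $\mathrm{Lip}(D_l)=O_K(1)$ uniformly in $l$. The entries of $y$ are the $f_i$ evaluated at such points, so the claim holds for $y$ too.

(3) and (4). Put $\Phi(r)=e^{-rH}\Sigma e^{-rH}$ and $W=\sum_{k<q}\Phi(k\tau)$. We have $\|\Phi(r)\|\le K^2e^{-2r/K}$ and $\int_0^\infty\|\Phi'\|\le K^4$. Since $q\tau=K^3$,

$$
\|\tau W-S\|\le\tau K^4+\tfrac12K^3e^{-2K^2}\le\frac1{2K}.
$$

By (A4),

$$
\frac{I}{2K\tau}\preceq W\preceq qK^2I. \tag{9}
$$

Each factor $\partial_w\varphi$ equals $e^{-sH}+O_K(s\varepsilon)$ and has norm at most $1$. By telescoping, a product of $l\le qm=K^3/s$ such factors equals $e^{-lsH}+O_K(\varepsilon)$.

In the second part of the cycle, the pass that is followed by exactly $l$ others has weights $u^{\lfloor l/m\rfloor}$. Summing over $l<qm$ gives $\partial_u\Psi=G+O_K(\varepsilon)$, where

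$$
G=-\tfrac1nMU,\qquad U=[B,\ e^{-\tau H}B,\ \dots,\ e^{-(q-1)\tau H}B],\qquad M=s\sum_{l<m}e^{-lsH}.
$$

Here $\frac\tau2I\preceq M\preceq\tau I$ and $UU^\top=nW$. By (9), the matrix $GG^\top=\frac1nMWM$ satisfies

$$
K^{-12}I\preceq\frac{\tau}{8K^2}I\preceq GG^\top\preceq\tau^2qK^2I=K^{-2}I.
$$

The singular values of $G$ thus lie in $[K^{-6},K^{-1}]$, and (3) follows.

The entry of $y$ for batch $i$ after $km$ passes has derivative $b_i^\top e^{-k\tau H}+O_K(\varepsilon)$. Hence $\partial_wy=U^\top+O_K(\varepsilon)$. Since $UU^\top=nW\succeq4I$, (4) follows. ∎

### A.3 One Round

**Lemma 4.** *After $j$ rounds, the current point $w$ and the control $u_j$ satisfy*

$$
\|w-w^\circ\|\le\delta_j,\qquad \|\Psi(w^\circ,u_j)-w^\circ\|\le\delta_j, \tag{10}
$$

*provided that $\|w_{T_1}-w^*\|\le\varepsilon$.*

*Proof.* For $j=0$, Lemma 3(1) bounds both quantities by $\varepsilon^4+O_K(\varepsilon^6)\le\delta_0$. Assume (10) for $j$, and write $\delta=\delta_j\le\varepsilon^3$. Define

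$$
z=\frac{\Psi(w^\circ,u_j)-w^\circ}{\delta},\quad A=\partial_w\Psi(w^\circ,u_j),\quad \Gamma=\partial_u\Psi(w^\circ,u_j),\quad C=\partial_wy(w^\circ),\quad Q=\nabla^2V(w^\circ).
$$

Then $\|z\|\le1$ and $A=O_K(\varepsilon)$. By Lemma 3, the pseudo-inverses satisfy $\Gamma\Gamma^+=I$, $\|\Gamma^+\|\le K^7$, $C^+C=I$ and $\|C^+\|\le1$.

*Step 1: the local model.* Call a cycle *admissible* if it starts at $w^\circ+\delta x$ with $\|x\|\le4$ and uses the control $u_j+\delta\eta$ with $\|\eta\|\le R$. By (5), such a pair lies in $\Omega$. Write its end point as $w^\circ+\delta x^+$. Taylor's formula and Lemma 3(2) give

$$
x^+=z+Ax+\Gamma\eta+O_K(\delta). \tag{11}
$$

If $\|\eta\|\le2$, then $\|x^+\|\le3+O_K(\varepsilon)\le4$. By induction, all exploring cycles and the first steering cycle are admissible. In particular,

$$
Y_0=\frac{y(w^\circ)-y_{\rm ref}}\delta\qquad\text{and}\qquad Z_0=\frac{V(w^\circ)-V_{\rm ref}}{\delta^2}
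$$

are $O_K(1)$. Writing $\|x\|_Q^2=x^\top Qx$, put

$$
g(x,\eta)=Z_0+\tfrac12\|z+Ax+\Gamma\eta\|_Q^2 .
$$

Expanding $y$ and $V$ at $w^\circ$ shows that every admissible cycle satisfies

$$
Y=Y_0+Cx+O_K(\delta),\qquad Z=g(x,\eta)+O_K(\delta). \tag{12}
$$

*Step 2: the fit is accurate on the records.* The polynomial $(Y,\eta)\mapsto g(C^+(Y-Y_0),\eta)$ has degree at most $2$ and coefficients $O_K(1)\le1/\varepsilon$. By (12), its residuals are $O_K(\delta)$. So the residuals of the minimizer $P$ are also $O_K(\delta)$.

The gradient of $P$ is $O_K(1/\varepsilon)$ on balls of radius $O_K(1)$. Hence, for every admissible cycle,

$$
P(Y,\eta)=g(x,\eta)+\pi(x,\eta)+O_K(\delta/\varepsilon), \tag{13}
$$

where

$$
\pi(x,\eta)=P(Y_0+Cx,\eta)-g(x,\eta).
$$

The polynomial $\pi$ has degree at most $2$. By (12) and (13), it is $O_K(\delta/\varepsilon)$ at every recorded pair $(x,\eta)$.

*Step 3: the fit is accurate for all admissible cycles.* Let $|\pi|$ denote the largest absolute coefficient of $\pi$. Consider the record indexed by $(\xi,\eta)\in\mathcal D$. Applying (11) to the first of its two cycles shows that the second starts at $x=z+\Gamma\xi+O_K(\varepsilon)$. Therefore the polynomial $\tilde\pi(\xi,\eta)=\pi(z+\Gamma\xi,\eta)$ satisfies

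$$
\max_{(\xi,\eta)\in\mathcal D}|\tilde\pi(\xi,\eta)|\le O_K(\delta/\varepsilon)+O_K(\varepsilon)|\pi|.
$$

The coefficients of a polynomial of degree at most $2$ are finite differences of its values on $\mathcal D$. Each is at most four times its largest absolute value there.

Also $\pi(x,\eta)=\tilde\pi(\Gamma^+(x-z),\eta)$, so $|\pi|\le O_K(1)|\tilde\pi|$. Combining these bounds gives

$$
|\pi|\le O_K(\delta/\varepsilon)+O_K(\varepsilon)|\pi|,
$$

and thus $|\pi|=O_K(\delta/\varepsilon)$. Now (13) becomes

$$
P(Y,\eta)=g(x,\eta)+O_K(\delta/\varepsilon)\qquad\text{for all }\|x\|\le4,\ \|\eta\|\le R. \tag{14}
$$

Here $Y$ is the normalized observation of a cycle started at $w^\circ+\delta x$. It does not depend on $\eta$.

*Step 4: steering.* The vector $\eta^*=-\Gamma^+(z+Ax)$ has norm at most $2K^7\le R$, and $g(x,\eta^*)=Z_0$. By (14), the minimizer $\eta$ chosen by the scheduler therefore has $g(x,\eta)\le Z_0+O_K(\delta/\varepsilon)$. Using $Q\succeq I/K$, (11) and $\delta\le\varepsilon^3$, we obtain

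$$
\|x^+\|=O_K\big(\sqrt{\delta/\varepsilon}\big)\le O_K(\varepsilon^{1/4})\,\delta^{1/4}\le\tfrac12\delta^{1/4}.
$$

The first steering cycle thus ends at a point $w'$ within $\delta_{j+1}/2$ of $w^\circ$. The second is then admissible. It ends at $w''=\Psi(w',u_{j+1})$, which is also within $\delta_{j+1}/2$ of $w^\circ$. Finally, $\|\partial_w\Psi\|\le1$ gives

$$
\|\Psi(w^\circ,u_{j+1})-w^\circ\|\le\|w'-w^\circ\|+\|w''-w^\circ\|\le\delta_{j+1}.
$$

This is (10) for $j+1$. ∎

### A.4 Completing the Proof

**Labels.** Registration misses a batch with probability at most $Ke^{-T_1/K}$. Suppose that it misses none and that $\|w_{T_1}-w^*\|\le\varepsilon$.

Within distance $2\varepsilon$ of $w^*$ we have $|f_i(w)-f_i(w^*)|=O_K(\varepsilon)<1/(4K)$. By (A3), there are exactly $n$ anchors, and every loss evaluated in this ball gets the correct label. By (5) and Lemma 2, correct labels keep the iterates in this ball. By induction, all labels are correct.

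**Time.** A cycle uses at most $n(N+qm+q+1)\le4KN$ waits. A round has $2|\mathcal D|+2\le20K^{22}$ cycles, so it uses at most $\Lambda$ waits. For $T\ge K^c$ we have $J\ge1$, and steps 3 and 4 of the algorithm use at most $(J+1)\Lambda\le T/(4K)$ waits in total.

At least $T/2$ iterations remain after registration. Each completes the pending wait with conditional probability $1/n\ge1/K$. By Chernoff's bound, the algorithm fails to finish with probability at most $e^{-T/(16K)}$.

Together with Lemma 1, the total failure probability is at most

$$
\zeta=\exp(-\varepsilon^5T/K^{29}),
$$

for $c$ large and $T\ge K^c$. Outside the failure event, Lemma 4 gives

$$
\|w_T-w^\circ\|\le\delta_J\le\exp\big(-(5/4)^J\big),\qquad J\ge T/(16K^{31+7a}).
$$

Enlarging $c$ gives the stated accuracy, and also $2\zeta\le\exp(-T/K^c)$.

**Expectation.** Since $\|\nabla f_i(w)\|\le K(1+\|w-w^*\|)$, every run satisfies

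$$
1+\|w_{t+1}-w^*\|\le(1+K\alpha_t)(1+\|w_t-w^*\|).
$$

Also $\sum_t\alpha_t\le1/\varepsilon+2\varepsilon^6T$ and $F-F^*\le\frac K2\|w-w^*\|^2$. For $V=F$, it follows that

$$
\mathbb EF(w_T)-F^*\le\tfrac K2\delta_J^2+O_K(1)\exp\Big(\frac{2K}\varepsilon+4K\varepsilon^6T-\frac{\varepsilon^5T}{K^{29}}\Big).
$$

By the choice of $a$, we have $4K\varepsilon^6\le\varepsilon^5/(2K^{29})$. The right side is therefore at most $\exp(-T/K^c)$ for $c$ large and $T\ge K^c$. ∎

## Appendix B: Proof of Theorem 2

**(a)** If $T\ge K_0^{2c}$, then $K\ge K_0$ and $T/K^c\ge\sqrt T$. Apply Theorem 1.

**(b)** *Genericity.* Let $\bar g$ and $\bar h$ be the means of the $g_i$ and the $h_i$. By Fubini's theorem, the pairs $(w,X)$ for which $\nabla^2\bar g(w)+X$ has a zero or repeated eigenvalue form a null set. The map

$$
(w,X)\mapsto(-\nabla\bar g(w)-Xw,\ X)
$$

is $C^1$ between spaces of equal dimension, so the image of this set is null. For $(\bar h,X)$ outside the image, every critical point of $F$ has an invertible Hessian with simple spectrum. The critical points are then isolated, and hence countable.

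Fix such a pair $(\bar h,X)$. It determines the critical points and their Hessians. Since $n\ge2$, the vector $h_1$ is still free. For almost every $h_1$, at no critical point is $\nabla f_1$ orthogonal to one of the $d$ eigendirections. For almost every $(\nu_i)$, the batch losses are distinct at every critical point. So, for almost every parameter, both (C) and distinctness hold at all critical points.

The limit set of a bounded gradient flow is connected and consists of critical points, so it is a single point $w^*$. By the stable manifold theorem, the initial points attracted to a non-degenerate critical point with a negative Hessian eigenvalue form a null set. Thus $H\succ0$ for almost every $w_0$ with bounded flow.

Choose $K_0$ and $\rho\in(0,1]$ such that (A1), (A3) and (A4) hold with $K_0$, and $\nabla^2F\succeq I/K_0$ on the open ball $\mathcal U$ of radius $\rho$ around $w^*$. The PL inequality and (2) then hold on $\mathcal U$ with $K_0$.

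For large $T$ we have $K\ge K_0$. Apart from Lemma 1, the high-probability argument of Appendix A uses (A2) only through $H\succeq I/K$. It remains to replace that lemma.

*Warm-up.* As $T\to\infty$, both $\varepsilon$ and the warm-up LR $\alpha$ tend to zero. Let $x(r)$ be the gradient flow. Fix $r_0$ such that $x(r_0)$ lies in the open set

$$
\mathcal U'=\{w\in\mathcal U:\ F(w)-F^*<\rho^2/(16K_0)\}.
$$

Consider the martingale $M_t=\alpha\sum_{k<t}(\nabla f_{i_k}(w_k)-\nabla F(w_k))$. Stop it when $w_t$ leaves the unit neighbourhood of the orbit. Its increments are $O(\alpha)$. Up to and including that time, and for $t\le t_0=\lceil r_0/\alpha\rceil$, the discrete Grönwall inequality gives

$$
\|w_t-x(\alpha t)\|\le C'\big(\alpha+\max_{k\le t}\|M_k\|\big).
$$

Apply Azuma's maximal inequality to each coordinate. It shows that $w_{t_0}\in\mathcal U'$, except with probability at most $2de^{-c'/\alpha}$. Here $C',c'>0$ depend only on the task. Since $1/\alpha=\varepsilon T_1$, this probability is at most $\zeta$ for large $T$.

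From time $t_0$, repeat the proof of Lemma 1, now stopping at the first exit from $\mathcal U$. On its good event, (6) gives $\Delta_t\le\rho^2/(16K_0)+o(1)\le\rho^2/(8K_0)$. Every iterate before the exit is therefore within $\rho/2$ of $w^*$. A step from such an iterate has length at most $2K_0\alpha<\rho/2$, so no exit occurs.

Since $\alpha(T_1-t_0)\ge1/(2\varepsilon)$ for large $T$, (6) again yields $\|w_{T_1}-w^*\|\le\varepsilon$. The total failure probability is at most $2\zeta\le e^{-\sqrt T}$. ∎

## Appendix C: Proof of Proposition 1

Let $r_t=\mathbb E\|w_t-w^*\|^2$, $\sigma^2=\operatorname{tr}\Sigma$ and $\bar r=\sigma^2/(8K^2)$. Jensen's inequality and $\alpha_t\le1/(2K)$ give

$$
r_{t+1}\ge\mathbb E\|w_t-w^*-\alpha_t\nabla F(w_t)\|^2\ge r_t/4 .
$$

So if $r_t>\bar r$, then $1/r_{t+1}\le4/\bar r$.

If instead $r_t\le\bar r$, then $\mathbb E\|\nabla f_{i_t}(w_t)\|^2\ge\sigma^2/2-K^2r_t\ge\sigma^2/4$. Hence

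$$
r_{t+1}\ge r_t-2K\alpha_tr_t+\alpha_t^2\sigma^2/4\ge r_t\big(1-r_t/(2\bar r)\big),
$$

which gives $1/r_{t+1}\le1/r_t+1/\bar r$.

In both cases $1/r_{t+1}\le1/r_t+4/\bar r$. Thus $1/r_T\le1/r_0+4T/\bar r$, and (2) finishes the proof. ∎

## Appendix D: Proof of Theorem 4

**(a)** This is the incremental gradient method [12], run through labels. After warm-up and registration, make $\lfloor T/(4K^2)\rfloor$ passes with weights $0$, and then emit $0$. In pass $k\ge0$, replace $s$ by $4K/(k+k_0)$, where $k_0=4K\varepsilon^{-6}$.

Labels and running time are handled as in Section A.4. By (8), the distance $e_k$ to $w^*$ before pass $k$ satisfies

$$
e_{k+1}\le\Big(1-\frac2{k+k_0}\Big)e_k+\frac{O_K(1)}{(k+k_0)^2},\qquad e_0\le\varepsilon .
$$

Since $O_K(1)\le\varepsilon k_0$, induction gives $e_k\le\varepsilon k_0/(k+k_0)$. The claim follows from $F-F^*\le\frac K2\|w-w^*\|^2$, after enlarging $c$.

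**(b)** We place $w^*$ on the boundary of a convex set, with all batch gradients tangent to that boundary. Discrete steps then drift outwards. The same mechanism makes the weight norm grow in scale-invariant networks [28].

*Construction.* Choose distinct constants $\nu_i$. If $b_i=0$, let $f_i\equiv\nu_i$. Steps on such batches do nothing, so we regard their LRs as zero. Call the other $n'$ batches *active*, and put $\tilde H=(n/n')H$.

Let $v$ be a unit eigenvector of $H$ orthogonal to all $b_i$. Write $w=(x,y)$ with $x\perp v$ and $y=\langle v,w\rangle$, so that $\tilde H=\operatorname{diag}(H',\lambda)$. For a small $\beta>0$ and active $i$, define

$$
q_i(x)=\tfrac12x^\top H'x+b_i^\top x,\qquad z(w)=y+\tfrac\beta2\|x\|^2,\qquad p_i(x)=-\frac{\beta\langle x,\nabla q_i(x)\rangle}{1+\beta^2\|x\|^2},
$$

$$
f_i=q_i+zp_i+\tfrac\lambda2z^2+\nu_i .
$$

Then $\nabla f_i(0)=b_i$. The quadratic part of $f_i$ at $0$ is $\frac12w^\top\tilde Hw-\beta y\,b_i^\top x$. Since $\sum_ib_i=0$, we get $\nabla F(0)=0$ and $\nabla^2F(0)=H$. Using $\nabla z=(\beta x,1)$, direct differentiation gives

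$$
\langle\nabla f_i,\nabla z\rangle=m_i(x)\,z,\qquad m_i(x)=\lambda(1+\beta^2\|x\|^2)+\beta\langle x,\nabla p_i(x)\rangle. \tag{15}
$$

Let $\mu=\lambda_{\min}(\tilde H)/2$. Let $\mathcal B$ be the closed ball around $0$ of radius $\max\{1,\max_i\|b_i\|/\mu\}$. As $\beta\to0$, the difference between $f_i$ and $\frac12w^\top\tilde Hw+b_i^\top w+\nu_i$ tends to zero in $C^3$ on compact sets. Multiply this difference by a fixed smooth, compactly supported cutoff that equals $1$ near $\mathcal B$.

For small $\beta$, every active $f_i$ is then $\mu$-strongly convex, and $0\le m_i\le3\lambda/2$ on $\mathcal B$. Also $\lambda\le L$. Take $w_0=v$. The task satisfies (A1)–(A3) for some $K$, with $w^*=0$.

*Outward drift.* For $\alpha\le1/(2L)$ and active $i$,

$$
\|w-\alpha\nabla f_i(w)\|\le(1-\alpha\mu)\|w\|+\alpha\|b_i\|,
$$

so all iterates stay in $\mathcal B$. Since $z$ is quadratic, (15) gives the exact identity

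$$
z_{t+1}=\big(1-\alpha_tm_{i_t}(x_t)\big)z_t+\tfrac\beta2\|x_{t+1}-x_t\|^2 .
$$

The factor multiplying $z_t$ is at least $e^{-3L\alpha_t}$, because $1-r\ge e^{-2r}$ on $[0,3/4]$. Since $z_0=1$, all $z_t$ are positive.

Let $t_1$ be the largest $t$ with $\sum_{k=t}^{T-1}\alpha_k\ge1/L$, and put $t_1=0$ if there is none. Then $\sum_{k=t_1}^{T-1}\alpha_k\le3/(2L)$. Hence, for $t_1\le t\le T$,

$$
z_T\ge e^{-5}\Big(z_t+\frac\beta2\sum_{k=t}^{T-1}\|x_{k+1}-x_k\|^2\Big)\ge e^{-5}\Big(z_t+\frac{\beta\|x_T-x_t\|^2}{2T}\Big). \tag{16}
$$

*Conclusion.* Suppose that $\|w_T\|\le\gamma/T$ for some $\gamma\in(0,1)$. In what follows, implied constants depend only on the task. We have $z_T=O(\gamma/T)$. By (16), $\|w_t\|=O(\sqrt\gamma)$ for all $t_1\le t\le T$.

For small $\gamma$ this has two consequences. First, $t_1>0$ because $\|w_0\|=1$, and so $\sum_{k=t_1}^{T-1}\alpha_k\ge1/L$. Second, $\|x_{k+1}-x_k\|\ge\alpha_kb_{\min}/2$ for $k\ge t_1$, where $b_{\min}$ is the least norm of an active $b_i$. Then (16) and the Cauchy–Schwarz inequality give

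$$
z_T\ge\frac{e^{-5}\beta\, b_{\min}^2}{8L^2T}.
$$

This contradicts $z_T=O(\gamma/T)$ once $\gamma$ is small enough, independently of $T$. Hence $\|w_T\|>\gamma/T$ for a fixed $\gamma>0$, and (2) gives the claim. ∎
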